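# AN ASSOCIATIVE MEMORY THAT RETRIEVES CAN ALSO REJECT, AT ALMOST EVERY SCALE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can an exemplar memory work out where to answer from nothing but its stored items and their corrupted views? We settle this question in the minimax sense for independent items from an arbitrary unknown source. The benchmark is maximum-likelihood retrieval, which is told that every cue is familiar. We construct one region per memory by a ratio test whose baseline is calibrated on the store's own views. For every source and every corruption law on $d$-bit cues, this rule comes within $\delta$ of the benchmark and accepts at most a fraction $\alpha$ of novel cues, outside a set of store sizes spanning $O(\log d/(\alpha\delta))$ octaves. A memory of exponential capacity spans order $d$ octaves. The bound is optimal in all three parameters for $d^{-1/4}\le\alpha,\delta\le 2^{-9}$: every rule fails on that many octaves for some source, even though retrieval there is nearly perfect. Exceptional sizes are also unavoidable under Gaussian noise. In that case memory-centred balls, whatever their radii, can fail on order $\sqrt d$ octaves, against $O(\log d)$ for our regions.

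## 1 INTRODUCTION

An associative memory returns a stored item when shown a damaged copy of it (Hopfield, 1982; Ramsauer et al., 2021). It should also decline a damaged copy of an item that it never stored. The two tasks appear to need different information. Retrieval compares the stored items with each other, so the best retrieval rule does not depend on the population from which they came. Rejection compares them with the rest of that population, which the memory has not seen.

Anonymous (2027) propose to bridge this difference with one region per memory, chosen from the store and its synthetic views without any distractors. Their escape and retrieval field (ERF) has guarantees for isolated spherical supports and a capacity bound for uniformly random directions. Their fitted regions overlap and fall outside this theory, and their experiments include stores on which retrieval remains useful while rejection is close to chance. This leaves the premise of the approach undecided. When retrieval is possible, does the store contain enough information to reject?

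We show that it does, apart from a short set of store sizes, and we determine the worst-case length of that set. The reason comes from following a store as it grows. A false acceptance occurs when a wrong item beats the other stored items by a convincing margin. Each such event uses up part of a bounded range of scores, and it allows the memory to demand a larger margin next time. The demand must be relaxed when it begins to exclude the store's own views. Two potential functions show that both events are rare.

Our contributions are:

- **Rejection without loss of retrieval.** We give an explicit rule that approaches optimal retrieval accuracy while rejecting novel cues, at all store sizes outside a set of logarithmic length $O(\log d/(\alpha\delta))$. The source is arbitrary, and the optimal accuracy need not be close to one.
- **A matching lower bound.** No rule improves the dependence on $d$, $\alpha$ or $\delta$, even with unlimited computation and full knowledge of the corruption law.
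- **An exponential separation from spherical supports.** Under Gaussian noise, some exceptional sizes are unavoidable. Balls incur logarithmic length $\Omega(\sqrt d)$, whereas our regions incur $O(\log d)$.

## 2 THE LAGGED RATIO RULE

We first define the benchmark, then construct the regions, and finally state their guarantees. Appendix A contains the proofs.

### 2.1 Stores, cues and exceptional sizes

A *corruption law* assigns to each item $m$ a distribution $W(\cdot\mid m)$ on cues. It has a jointly measurable density $w(x\mid m)$ with respect to a $\sigma$-finite measure $\mu$. A draw from $W(\cdot\mid m)$ is a *view* of $m$.

The store $m_1,\dots,m_K$ is drawn independently from an unknown *source* $P$. A *familiar* cue is a fresh view of $m_I$, with $I$ uniform on $[K]=\{1,\dots,K\}$. A *novel* cue is a view of a further independent item $m_0\sim P$. A *store-only rule* receives the store and the cue, and either returns an index or rejects. It may use $W$ and independent randomness, but not $P$.

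With probabilities taken over the store, the cue and the rule's randomness, write

$$
\mathrm{ID}_K=\Pr(\text{the rule returns } I \text{ on a familiar cue}),\qquad
\mathrm{FA}_K=\Pr(\text{the rule answers a novel cue}).
$$

Let $\mathrm{ID}^*_K$ be the accuracy of $\arg\max_j w(x\mid m_j)$. No rule exceeds $\mathrm{ID}^*_K$, even one that knows $P$ and never has to reject. For $\alpha,\delta\in(0,1)$, the *exceptional sizes* of a rule on a source, and their *logarithmic length*, are

$$
\mathcal E=\{K\ge1:\ \mathrm{FA}_K>\alpha\ \text{ or }\ \mathrm{ID}_K<\mathrm{ID}^*_K-\delta\},
\qquad |\mathcal E|_{\log}=\sum_{K\in\mathcal E}\frac1K. \tag{1}
$$

An octave $\{n+1,\dots,2n\}$ has logarithmic length between $1/2$ and $\ln2$.

### 2.2 Baseline and regions

Fix an integer $r\ge2$ and a measurable score $s(m,x)\in[0,V]$, where $V\ge1$. Put $\ell=\lceil\log_2(1+V)\rceil$. The rule draws one synthetic view $v_k$ of each stored item $m_k$.

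Consider a list of such pairs. Its running best score is $M_n(x)=\max_{k\le n}s(m_k,x)$, with $M_0=0$. We maintain a baseline function $B$ that trails the best score. A pair $(m,x)$ is *missed* by $(M,B)$ if

$$
1\le s(m,x)-M(x)<M(x)-B(x). \tag{2}
$$

After its first $n_0=r^2$ entries, divide the list into blocks. Block $b\ge0$ has the indices $n_b+1,\dots,n_{b+1}$, where $n_{b+1}=n_b+q_b$ and $q_b=r2^{\lfloor b/r\rfloor}$. Since $n_{ar}=r^22^a$,

$$
r\le q_b\le n_b/r,\qquad \sum_{b\ge0}1/q_b=2. \tag{3}
$$

Set $B_0=0$. To obtain $B_{b+1}$, start from $B=B_b$ and repeat the *halving*

$$
B\leftarrow\tfrac12\,(B+M_{n_b}) \tag{4}
$$

as long as $(M_{n_b},B)$ misses more than $q_b/r$ of the pairs in block $b$. Let $h_b$ be the number of halvings. Then $h_b\le\ell$, because nothing is missed once $M_{n_b}-B<1$.

The *baseline of a list* of length $n$ is $B_b$ if $n_b\le n<n_{b+1}$ with $b\ge1$. It is $M_n$ if $n<n_1$.

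To construct the region of memory $j$, delete its pair from the store. Let $M^{(j)}$ and $B^{(j)}$ be the best score and the baseline of the remaining list, and set

$$
A_j=\Big\{x:\ s(m_j,x)-M^{(j)}(x)\ \ge\ \max\{1,\ M^{(j)}(x)-B^{(j)}(x)\}\Big\}. \tag{5}
$$

These regions are disjoint, since $m_j$ has the strictly highest score on $A_j$. The *lagged ratio rule* returns $j$ on $A_j$ and rejects elsewhere. In words, the winner must lead by one unit and stand at least twice as far above the baseline as the runner-up. Calibration needs at most $K^2$ score evaluations, and each cue needs $K$.

### 2.3 Retrieval and rejection guarantees

The first result holds for any score. Say that a familiar cue $x$ is *won* if $s(m_I,x)\ge M^{(I)}(x)+1$.

**Theorem 1 (a score that retrieves also rejects).** *For every source, corruption law and score, the lagged ratio rule satisfies:*

*(i) at every $K$, the probability that a familiar cue is won but rejected is at most $4/r$;*

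*(ii) $\displaystyle\sum_{K\ge1}\mathrm{FA}_K/K\le24\,r\ell$.*

For example, take $s=(1+\cos)/\gamma$ in the space of a frozen encoder. Apart from probability $4/r$, the rule keeps every familiar cue that cosine retrieval identifies with margin $\gamma$. The sum in (ii) is $O(r\log(2/\gamma))$ for $\gamma\le1$, in any dimension. Only samples of the corruption are needed.

To reach the benchmark $\mathrm{ID}^*_K$, we use the likelihood as the score. Say that $W$ has *range $V$ at level $\varepsilon$* if there is a constant $c$ such that, for every $m$, a view $x$ of $m$ satisfies

$$
\Pr\big(1\le\ln w(x\mid m)-c\le V\big)\ge1-\varepsilon. \tag{6}
$$

Every corruption law on $d$-bit cues has range $1+d\ln2+\ln(1/\varepsilon)$, because the cues of probability below $\varepsilon2^{-d}$ have total probability at most $\varepsilon$. This covers any fixed random corruption of a digital image. Additive Gaussian noise in $\mathbb R^d$ has range $1+\sqrt{2d/\varepsilon}$, by Chebyshev's inequality.

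**Theorem 2 (retrieval implies rejection at almost every scale).** *Let $W$ have range $V$ at level $\delta/6$. Use the lagged ratio rule with $r=\lceil6/\delta\rceil$ and with $s$ equal to $\ln w-c$ clipped to $[0,V]$. Then, for every source and every $\alpha\in(0,1)$,*

$$
|\mathcal E|_{\log}\le\frac{185\,\lceil\log_2(1+V)\rceil}{\alpha\delta}.
$$

Suppose that optimal retrieval from $d$-bit cues has vanishing error up to $K=e^{\lambda d}$, with $\lambda>0$. Taking $\alpha=\delta=d^{-1/4}$, the rule retrieves and rejects with vanishing errors on all but a vanishing fraction of that range, measured on the logarithmic scale. Rejection therefore costs nothing in the capacity exponent, whatever the source.

A memory can also test its own regions and decline to answer when they are unsafe.

**Corollary 3 (false acceptance can be controlled at every size).** *Under the hypothesis on $W$ in Theorem 2, for each $\alpha\in(0,1)$ there is a store-only rule with $\mathrm{FA}_K\le\alpha$ for every source and every $K$, and with $|\mathcal E|_{\log}=O(\ell/(\alpha\delta^2))$.*

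## 3 LIMITS OF STORE-ONLY REJECTION

We next show that the exceptional set cannot be removed or shortened, and then compare the regions in Eq. (5) with balls. Appendix B contains the proofs.

### 3.1 A matching lower bound

In the *subset model*, an item is a nonempty subset of $\{0,1\}^d$, and a view is a uniform element of it.

**Theorem 4 (the length of the exceptional set is optimal).** *There is an absolute constant $c_0>0$ with the following property. If $d^{-1/4}\le\alpha,\delta\le2^{-9}$, then for every store-only rule in the subset model there is a source on which*

$$
|\mathcal E|_{\log}\ge c_0\,\frac{\log d}{\alpha\delta}.
$$

*This remains true when only sizes with $\mathrm{ID}^*_K\ge1-1/d$ are counted.*

Together with Theorem 2, this gives, for $d$-bit cues and the stated range of $\alpha$ and $\delta$,

$$
\sup_W\ \inf_{\text{rule}}\ \sup_P\ |\mathcal E|_{\log}=\Theta\!\Big(\frac{\log d}{\alpha\delta}\Big). \tag{7}
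$$

The obstruction is an unseen item whose views form a tiny subset of a stored item's views. The two would be easy to tell apart if both were stored. With only the larger one stored, the memory cannot locate the subset that it ought to reject. The proof makes this happen at as many scales as possible.

### 3.2 Structured corruptions and spherical supports

The obstruction persists for items with short descriptions and for ordinary noise.

**Proposition 5 (exceptional sizes in structured models).** *Fix $\alpha,\delta\le2^{-9}$, and let $d$ be sufficiently large. In each of the following models, every store-only rule has a source on which the stated bound holds.*

*(i) If items are linear subspaces of $\mathbb F_2^d$ and views are uniform elements, then $|\mathcal E|_{\log}\ge\frac18\ln d$.*

*(ii) If items lie in $\mathbb R^d$ and views add $\mathcal N(0,I_d)$ noise, then $|\mathcal E|_{\log}=\Omega(\log\log d)$.*

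A *ball rule* answers exactly when $\|x-m_j\|<R_j$ for some $j$. We allow its radii to depend on the store, on synthetic views and even on the source. The static ERF rule with geometric radii is one example.

**Proposition 6 (no choice of radii suffices).** *Let views add $\mathcal N(0,I_d)$ noise. Fix $\varepsilon>0$, and let the source be uniform on the sphere $\|m\|^2=\varepsilon\sqrt d$. As $d\to\infty$, uniformly over ball rules and $K\le\exp(\varepsilon\sqrt d/128)$,*

$$
\mathrm{ID}^*_K=1-o(1),\qquad \mathrm{ID}_K-\mathrm{FA}_K\le8\varepsilon+o(1).
$$

For fixed $\alpha+\delta<1$ and small $\varepsilon$, every ball rule thus has $|\mathcal E|_{\log}=\Omega(\sqrt d)$ on uniformly random directions. Under the same noise, Theorem 2 gives $O(\log d)$ on every source.

## 4 DISCUSSION

**What the store determines.** Outside a short set of sizes, the stored items and one view of each determine regions that lose almost no retrieval accuracy and admit few novel cues. No isolation or separation hypothesis is needed. Equation (7) gives the worst-case price of having no distractors.

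**What the guarantees cover.** Novel items come from the same source as stored ones, and the error rates are averaged over the store. The score is fixed before the store is drawn, so Theorem 1 does not cover a metric fitted to that same store. Proposition 6 likewise concerns balls in the original metric. We analyse the decision rule and do not construct an energy with these regions as basins. The constants are too large to give numerical guarantees for stores of a few thousand images.

**What remains open.** The bound is sharp over corruption laws. For Gaussian noise in particular, we have only placed the optimal length between $\log\log d$ and $\log d$.

## A PROOFS FOR SECTION 2

Appendix A.1 gives a deterministic counting argument, and Appendix A.2 applies it to a growing store. Appendix A.3 compares the rule with optimal retrieval. Appendix A.4 controls false acceptance at every size.

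### A.1 Two potentials

Consider numbers $0\le B\le M\le V$ that start at zero and change by two kinds of move. A *raise* increases $M$, and it is *large* if the increase is at least $\max\{1,M-B\}$. A *lift* increases $B$ by at most $(M-B)/2$, and it is a *halving* if equality holds.

**Lemma 7 (large raises and useful halvings are few).** *In any sequence of moves:*

*(i) the number of large raises is at most $2\ell$ plus twice the number of lifts;*

*(ii) for each $\sigma\in[0,V]$, at most $3\ell$ halvings begin in a state with $1\le\sigma-M<M-B$.*

*Proof of Lemma 7.*

*(i) Large raises.* The potential $\log_2(1+M-B)$ starts at zero and never exceeds $\ell$. No raise decreases it. A large raise increases it by at least $\log_2(3/2)>1/2$, since $\max\{1,t\}\ge(1+t)/2$. A lift decreases it by at most one.

*(ii) Useful halvings.* The potential $\sigma-B$ starts at most $V$ and never increases. In a state of the stated kind, $M-B>(\sigma-B)/2$. A halving therefore multiplies the potential by at most $3/4$, and leaves it at least $\sigma-M\ge1$. After $k$ such halvings, $1\le(3/4)^kV$, so $k\le3\ell$. □

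### A.2 Calibration and false acceptance

*Proof of Theorem 1.* Let $(m_k,v_k)_{k\ge1}$ be an infinite list of independent item–view pairs, and let $(m_0,x_0)$ be one more. The functions $M_{n_b}$ and $B_b$ depend only on the first $n_b$ pairs.

Let $H_b(m,x)$ be the least number of applications of Eq. (4), starting from $B_b$, after which $(m,x)$ is not missed. Halvings only decrease the right side of Eq. (2). Hence the pair is missed after $i$ halvings exactly when $H_b(m,x)>i$. Given the first $n_b$ pairs, the values of $H_b$ on block $b$ and on $(m_0,x_0)$ are independent and identically distributed.

*(i) Familiar cues.* Deleting pair $I$ leaves a list of length $n=K-1$ that is independent of $m_I$ and the cue. We must therefore bound the probability that $(m_0,x_0)$ is missed by $M_n$ and the baseline of the first $n$ pairs. This probability is zero if $n<n_1$.

Otherwise, let $n_{b+1}\le n<n_{b+2}$, so the baseline is $B_{b+1}$. The scores $s(m_k,x_0)$, $1\le k\le n$, are exchangeable. By Eq. (3),

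$$
\Pr\big(M_n(x_0)>M_{n_b}(x_0)\big)\le\frac{n-n_b}{n}\le\frac{q_b+q_{b+1}}{n_{b+1}}\le\frac2r.
$$

Outside this event, a miss means $H_b(m_0,x_0)>h_b$. By the definition of $h_b$, at most $q_b/r$ pairs of block $b$ then have a value at least $H_b(m_0,x_0)$. Among any $q_b+1$ numbers, at most $q_b/r+1$ are equalled or exceeded by no more than $q_b/r$ of the others. Exchangeability gives

$$
\Pr\big(H_b(m_0,x_0)>h_b\big)\le\frac{q_b/r+1}{q_b+1}\le\frac2r.
$$

Adding the two bounds proves (i).

*(ii) The number of halvings.* Let $p_{b,i}$ be the conditional probability that $H_b(m_0,x_0)>i$, given the first $n_b$ pairs. Evaluate all functions at $x_0$, and order the moves as follows: for $b=0,1,\dots$, raise $M$ to $M_{n_b}$ and then perform the $h_b$ halvings. Apply Lemma 7(ii) with $\sigma=s(m_0,x_0)$. Averaging over $(m_0,x_0)$, which is independent of the whole list, gives

$$
\sum_{b\ge0}\ \sum_{0\le i<h_b}p_{b,i}\le3\ell .
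$$

Thus at most $6r\ell$ of the halvings performed have $p_{b,i}\ge1/(2r)$.

Now suppose that $p_{b,i}<1/(2r)$. Given the first $n_b$ pairs, the event $h_b>i$ requires a $\mathrm{Binomial}(q_b,p_{b,i})$ variable to exceed $q_b/r$. By Chebyshev's inequality, this has probability at most $2r/q_b$. Summing over $0\le i<\ell$ and over $b$, Eq. (3) bounds the expected number of these halvings by $4r\ell$. Therefore

$$
\mathbb E\sum_b h_b\le10\,r\ell. \tag{8}
$$

*(ii) Novel cues.* For a store of size $K$, the regions are disjoint. The joint law of $m_j$ and the list with pair $j$ deleted does not depend on $j$. Hence

$$
\mathrm{FA}_K/K=\Pr\big(x_0\in A_K\text{ in the store formed by the first }K\text{ pairs}\big). \tag{9}
$$

This time, order the moves by arrival. When pair $k$ arrives, raise $M$ to $M_k(x_0)$. After pair $n_{b+1}$, perform the $h_b$ updates of Eq. (4). These updates are lifts, since $M_{n_b}\le M_{n_{b+1}}$.

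For $K>n_1$, the event in Eq. (9) says exactly that pair $K$ causes a large raise. Lemma 7(i) and Eq. (8) give

$$
\sum_{K>n_1}\mathrm{FA}_K/K\le2\ell+20r\ell.
$$

The sizes $K\le n_1=r^2+r$ contribute at most $1+\ln(r^2+r)\le2r$. The total is at most $24r\ell$. □

### A.3 Comparison with optimal retrieval

Requiring a unit margin discards some correct answers. Define

$$
\pi_K=\mathrm{ID}^*_K-\Pr\big(w(x\mid m_I)\ge e\,w(x\mid m_j)\text{ for all }j\ne I\big),
$$

where $x$ is the familiar cue.

**Lemma 8 (near ties occupy boundedly many octaves).** *For every source and corruption law, $\pi_K\ge0$ and $\sum_K\pi_K/K\le e$.*

*Proof of Lemma 8.* For each $x$, let $f_x$ be the nonincreasing quantile function of $w(x\mid m)$ under $m\sim P$. Thus $f_x(U)$ has the law of $w(x\mid m)$ when $U$ is uniform on $(0,1)$, and $\iint f_x(u)\,du\,d\mu(x)=1$. The minimum of $K$ uniform variables has density $K(1-u)^{K-1}$, so

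$$
\mathrm{ID}^*_K=\frac1K\int\mathbb E\max_j w(x\mid m_j)\,d\mu(x)=\iint f_x(u)(1-u)^{K-1}\,du\,d\mu(x).
$$

When $f_x(u)>0$, the set $\{v:e f_x(v)>f_x(u)\}$ is an initial interval of some length $\bar u\ge u$. Consequently,

$$
\pi_K=\iint f_x(u)\big[(1-u)^{K-1}-(1-\bar u)^{K-1}\big]\,du\,d\mu(x)\ge0.
$$

The bracket vanishes at $K=1$. For $K\ge2$, bound $1/K$ by $1/(K-1)$. The sum of the brackets with weights $1/K$ is then at most $\ln(\bar u/u)=\int_u^{\bar u}dv/v$. On this range, $f_x(u)<e f_x(v)$. Tonelli's theorem now gives

$$
\sum_K\frac{\pi_K}{K}\le\int\!\!\int_0^1\frac1v\int_0^v e f_x(v)\,du\,dv\,d\mu(x)=e.\qquad\square
$$

*Proof of Theorem 2.* On the event in Eq. (6), the score of $m_I$ is unclipped and at least one. A competitor whose log-likelihood is lower by at least one then also has a score lower by at least one. A familiar cue is therefore won with probability at least $\mathrm{ID}^*_K-\pi_K-\delta/6$. If a won cue is answered, the answer is $I$. Theorem 1(i) gives

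$$
\mathrm{ID}_K\ge\mathrm{ID}^*_K-\pi_K-5\delta/6. \tag{10}
$$

An exceptional size thus has $\pi_K>\delta/6$ or $\mathrm{FA}_K>\alpha$. By Lemma 8, the first set has logarithmic length at most $6e/\delta$. By Theorem 1(ii) and $r\le7/\delta$, the second has length at most $168\ell/(\alpha\delta)$. Their sum is at most $185\ell/(\alpha\delta)$. □

### A.4 Control at every size

*Proof of Corollary 3.* Use the score and the value of $r$ from Theorem 2. Put $q=\lfloor\alpha K/4\rfloor$ and $K'=K-q$, and proceed as follows.

1. If $q<8/\alpha$, reject every cue.
2. Build the regions of Eq. (5) from the first $K'$ pairs. Let $\hat\Phi$ be the fraction of the last $q$ synthetic views that lie in their union. If $\hat\Phi>\alpha/4$, reject every cue.
3. If one of the last $q$ items has the strictly highest score in the whole store, return it. Otherwise, use the regions.

*False acceptance.* By symmetry, one of the last $q$ items is the strict winner on a novel cue with probability at most $\alpha/4$. Let $\Phi$ be the probability that a novel cue lies in the union, given the first $K'$ pairs. Conditionally on those pairs, $q\hat\Phi$ is $\mathrm{Binomial}(q,\Phi)$.

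If $\Phi>\alpha/2$, Chebyshev's inequality gives $\Phi\Pr(\hat\Phi\le\alpha/4\mid\Phi)\le4/q\le\alpha/2$. The same bound is immediate if $\Phi\le\alpha/2$. The total false acceptance is therefore at most $3\alpha/4$.

*Retrieval.* Step 1 affects only sizes $K\le36/\alpha^2$, which have logarithmic length $O(1/\alpha)$. Write $\mathrm{FA}^\circ$ for the false acceptance of the unmodified rule. By Markov's inequality, step 2 rejects everything with probability at most $4\mathrm{FA}^\circ_{K'}/\alpha$.

In step 3, a won cue with $I>K'$ is answered correctly. A won cue with $I\le K'$ is also won in the shorter store, where Theorem 1(i) applies. Thus Eq. (10) holds with an additional loss of $4\mathrm{FA}^\circ_{K'}/\alpha$, and any further exceptional size satisfies

$$
\pi_K+4\mathrm{FA}^\circ_{K'}/\alpha>\delta/6.
$$

The map $K\mapsto K'$ is at most two-to-one, and $K'\le K$. Summing with weights $1/K$, Lemma 8 and Theorem 1(ii) give length $O(\ell/(\alpha\delta^2))$. □

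## B PROOFS FOR SECTION 3

### B.1 Unseen items that imitate stored ones

All three lower bounds for general rules use a random source. Let $\mathcal Z$ be a finite set of *types*. A random parameter $\omega$ assigns an item $m_z^\omega$ to each type, and $P_\omega$ is the law of $m_z^\omega$ for uniform $z$.

Fix $K$. In each list $(z_1,\dots,z_K)$, we designate some indices as *exposed*. We give the exposed indices pairwise disjoint sets of types, called their *mimics*. These choices do not depend on $\omega$.

**Lemma 9 (mimics force an exceptional size).** *Suppose that:*

*(a) a uniform index in a uniform list is exposed with probability at least $p$, and every set of mimics contains at least a fraction $\beta$ of $\mathcal Z$;*

*(b) for each list, exposed index $j$ and mimic $z'$ of $j$, the laws of (store, view of $m^\omega_{z_j}$) and (store, view of $m^\omega_{z'}$), averaged over $\omega$, are within $1/10$ in total variation;*

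*(c) $\alpha\le Kp\beta/4$, and $1-\mathrm{ID}^*_K+\delta\le p/4$ for every $P_\omega$.*

*Then, for every store-only rule, $K$ is exceptional for $P_\omega$ with probability at least $1/4$.*

*Proof of Lemma 9.* Draw a list and an index $j$ uniformly, conditional on $j$ being exposed. Then draw a uniform mimic $z'$ of $j$. Let $F(\omega)$ and $G(\omega)$ be the probabilities that the rule answers a view of $m^\omega_{z_j}$ and a view of $m^\omega_{z'}$, respectively. By (b), $\mathbb E(F-G)\le1/10$. By (a) and the disjointness of the mimic sets,

$$
1-\mathrm{ID}_K\ge p(1-F),\qquad \mathrm{FA}_K\ge Kp\beta\,G.
$$

If $K$ is not exceptional, (c) gives $F\ge3/4$ and $G\le1/4$. Let $\theta$ be the probability that $K$ is not exceptional. Since always $F-G\ge-1$, we have $\theta/2-(1-\theta)\le1/10$. Hence $\theta<3/4$. □

If the hypotheses hold on a set of sizes of logarithmic length $L$, with the same random source throughout, then averaging over $\omega$ gives a single source whose exceptional sizes in that set have length at least $L/4$.

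### B.2 The optimal construction

*Proof of Theorem 4.* Set

$$
T=2\Big\lfloor\frac1{128\delta}\Big\rfloor\ge8,\qquad
n=\Big\lfloor\frac1{512\alpha}\Big\rfloor\ge1,\qquad
H=\Big\lfloor\frac{\log_2d}{8}\Big\rfloor\ge4.
$$

*Types and covering.* A *letter* is a triple $(b,t,y)\in\{0,1\}\times[n]\times\{0,1\}^{n+T}$. There are $\Lambda=2n2^{n+T}$ letters. A type $z$ consists of a *tier* $\tau(z)\in[T]$ and a word of $TH$ letters $(b_l,t_l,y_l)$. There are $N=T\Lambda^{TH}$ types. Position $l$ of a word belongs to tier $\lceil l/H\rceil$.

We say that $z$ *covers* $z'$ if all of the following hold:

- $\tau(z)\le\tau(z')$;
- their words differ, and the first differing position $l$ belongs to tier $\tau(z)$;
- $b_l=0$, $b'_l=1$, and $y_l$ agrees with $y'_l$ in its first $t'_l$ bits.

Define the rank $\rho(z)$ as $(\tau(z)-1)2^H$ plus the integer whose binary digits, most significant first, are the $H$ bits $b_l$ in tier $\tau(z)$. If $z$ covers $z'$, then $\rho(z)<\rho(z')$. Indeed, either the tier increases, or the tiers agree and the first differing bit changes from zero to one.

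*Items.* Choose disjoint cells $C_z\subset\{0,1\}^d$ with $|C_z|=N^{2(T2^H-\rho(z))}$. They fit in the cube: since $\log_2N\le2TH(n+T)$, the binary logarithm of their total size is at most

$$
(2T2^H+1)\log_2N\le6T^2(n+T)H2^H\le d^{3/4}4^H\le d.
$$

Let $m_z$ be the union of $C_z$ and the cells of all types that $z$ covers. Let $\omega$ be a uniform permutation of the cube, and put $m_z^\omega=\omega(m_z)$.

The covered cells have total size at most $|C_z|/N$. A view of $m_z$ therefore lies in $C_z$ with probability at least $1-1/N$. Any other type whose item contains that view covers $z$, so its item is larger and has smaller likelihood. Maximum likelihood then succeeds unless the type $z$ is stored twice. Thus

$$
1-\mathrm{ID}^*_K\le K/N. \tag{11}
$$

*Exposed indices.* Fix a position $l\le TH/2$, with tier $\tau_0\le T/2$, and fix $t\in[n]$. Group the types into *classes* according to their first $l-1$ letters and the first $t$ bits of $y_l$. There are $Q=\Lambda^{l-1}2^t$ classes of equal size. Let $TQ/2<K\le TQ$.

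Call a type a *hub* if its tier is $\tau_0$ and $b_l=0$. Hubs form a fraction $1/(2T)$ of each class. Index $j$ is exposed if $z_j$ is a hub, no other stored index in its class has a hub type, and at most $4T$ other stored indices lie in its class.

Given $z_j$, the expected numbers of other hubs and other indices in its class are at most $1/2$ and $T$. By Markov's inequality, the last two conditions hold together with probability at least $1/4$. We may take $p=1/(8T)$.

*Mimics.* The mimics of an exposed $j$ are the types $z'$ in its class such that $\tau(z')>T/2$, $b'_l=1$, $t'_l=t$, and no stored member of the class has the same $l$th letter as $z'$. At least $2^T$ values of $y'_l$ are compatible with the class, and the last condition excludes at most $4T\le2^{T-1}$ of them. We may therefore take

$$
\beta=\frac1Q\cdot\frac12\cdot\frac1{2n}\cdot\frac12=\frac1{8nQ}.
$$

Distinct exposed indices lie in distinct classes, so their mimic sets are disjoint. This verifies (a) of Lemma 9.

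*Indistinguishability.* We claim that $C_{z_j}$ and $C_{z'}$ lie in exactly the same stored sets. Both lie in $m_{z_j}$, because $z_j$ covers $z'$. Consider $k\ne j$.

First suppose that the word of $z_k$ departs from the common prefix of $z_j$ and $z'$ at a position $l'<l$. To cover either type, $z_k$ must have the tier of $l'$. That tier is at most $\tau_0$, so the tier inequality holds for both. The remaining conditions involve only their shared letter at $l'$. Hence $z_k$ covers both or neither.

Now suppose that $z_k$ shares their first $l-1$ letters.

- If $z_k$ equals or covers $z_j$, it also shares the $l$th letter of $z_j$, because $z_j$ has $b_l=0$. Its tier is then both at least and at most $\tau_0$. It is a second hub in the class, which is excluded.
- If $z_k$ equals or covers $z'$, the definition of a mimic forces their first difference to be at $l$. The covering conditions again make $z_k$ a second hub in the class, which is excluded.

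This proves the claim. Swapping a point $x\in C_{z_j}$ with a point $x'\in C_{z'}$ therefore fixes every stored set. Composing $\omega$ with this swap shows that $(\text{store},\omega(x))$ and $(\text{store},\omega(x'))$ have the same law. The total variation in (b) is at most $2/N$.

*Counting the sizes.* We have $Kp\beta/4\ge1/(512n)\ge\alpha$ and $\delta\le1/(64T)$. Also,

$$
K/N\le\Lambda^{-TH/2}\le2^{-T^2H/2}\le\min\{1/(64T),\,1/d\}.
$$

By Eq. (11), condition (c) holds and $\mathrm{ID}^*_K\ge1-1/d$.

The $THn/2$ choices of $(l,t)$ give values of $Q$ that differ by factors of at least two. Their octaves $(TQ/2,TQ]$ are disjoint and have total logarithmic length at least $THn/4$. Lemma 9 yields a source whose exceptional sizes among them have length at least $THn/16\ge c_0\log d/(\alpha\delta)$. □

### B.3 Subspaces and Gaussian noise

*Proof of Proposition 5.*

*(i) A hidden flag.* Let $g=\lceil\log_2d\rceil$ and $N=\lfloor d/g\rfloor$. For $0\le z\le N$, let $U_z$ be the span of the first $gz$ coordinate vectors. Take $\mathcal Z=[N]$ and $m_z^\omega=\omega U_z$, with $\omega$ uniform in $\mathrm{GL}_d(\mathbb F_2)$. A view of $U_z$ lies in $U_{z-1}$ with probability at most $1/d$. Hence $1-\mathrm{ID}^*_K\le1/d+K/N$, which is $o(1)$ for $K\le\sqrt d$.

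For such $K$, put $D=\lfloor N/(4K)\rfloor$. Index $j$ is exposed if $z_j>D$ and no other stored index has its type in $[z_j-D,z_j]$. Its mimics are the integers in $[z_j-D,z_j)$, and these sets are disjoint. Exposure fails with probability at most $K(D+1)/N\le1/2$. Conditions (a) and (c) hold for large $d$, with $p=1/2$ and $\beta=1/(8K)$.

Let $U^-$ be the largest stored subspace properly contained in $U_{z_j}$, or $\{0\}$ if there is none. A view of $z_j$ or of a mimic lies in $U_{z_j}\setminus U^-$ with probability at least $1-1/d$. Any vector in this set can serve as the first basis vector after $U^-$ in a basis adapted to the stored flag. The stabiliser of the stored subspaces is therefore transitive on the set, and (b) holds with total variation at most $2/d$. Lemma 9 gives length at least $\frac14\ln\sqrt d$.

*(ii) A hidden tree.* Put $H=\lfloor\frac12\log_2\log_2d\rfloor$ and $a_h=(\ln d)^{3^{H-h}}$. Then $a_h=a_{h+1}^3$, $a_H=\ln d$ and $a_1=d^{o(1)}$. Assign orthonormal vectors $\xi_v\in\mathbb R^d$ to the nonempty binary strings $v$ of length at most $H$. For $z\in\mathcal Z=\{0,1\}^H$, set

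$$
m_z=\sum_{h=1}^H\sqrt{a_h}\,\xi_{z|h},\qquad m_z^\omega=\omega m_z,
$$

where $z|h$ is the prefix of length $h$ and $\omega$ is a Haar-distributed orthogonal matrix.

Let $2\le h\le H/2$ and $2^{h-2}<K\le2^{h-1}$. Distinct items have squared distance at least $2a_H$, so $1-\mathrm{ID}^*_K\le K2^{-H}+Ke^{-a_H/4}=o(1)$. Index $j$ is exposed if no other stored index has the prefix $z_j|h$. Its mimics are the other strings with that prefix. Conditions (a) and (c) hold for large $d$, with $p=1/2$ and $\beta=2^{-h-1}$.

For a mimic $z'$, let $\Delta=m_{z'}-m_{z_j}$. This vector is orthogonal to every stored item except $m_{z_j}$, and

$$
\|\Delta\|^2\le4a_{h+1},\qquad |\langle\Delta,m_{z_j}\rangle|\le2a_{h+1}.
$$

Write $\Delta=\Delta_\parallel+\Delta_\perp$ relative to the span of the store. A unit vector $u=\sum_kc_km_{z_k}$ has $\langle u,\xi_{z_j|h}\rangle=c_j\sqrt{a_h}$, so $|c_j|\le a_h^{-1/2}$. Since $\langle u,\Delta\rangle=c_j\langle m_{z_j},\Delta\rangle$,

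$$
\|\Delta_\parallel\|\le2a_{h+1}/\sqrt{a_h}\le2/\sqrt{\ln d}.
$$

A shift by $\omega\Delta_\parallel$ thus changes the Gaussian law by $o(1)$ in total variation.

Given the rotated store, $\zeta=\omega\Delta_\perp$ is uniform on a sphere in the orthogonal complement, which has dimension $d'\ge d-K$. Let $\zeta'$ be an independent copy. The $\chi^2$ divergence of $\zeta+\mathcal N(0,I_{d'})$ from $\mathcal N(0,I_{d'})$ equals

$$
\mathbb E\,e^{\langle\zeta,\zeta'\rangle}-1\le\exp\big(\|\Delta\|^4/(2d')\big)-1=o(1).
$$

Here we used $\mathbb E e^{tU_1}\le e^{t^2/(2d')}$ for a uniform unit vector $U\in\mathbb R^{d'}$. Thus (b) holds on $\lfloor H/2\rfloor-1$ disjoint octaves, and Lemma 9 completes the proof. □

### B.4 Spherical supports

*Proof of Proposition 6.* Write $a=\varepsilon\sqrt d$. For either kind of cue, $\|x\|^2\le2d$ with probability $1-o(1)$. For a uniform unit vector $U$ and a fixed unit vector $u$, we have $\Pr(\langle U,u\rangle\ge t)\le e^{-dt^2/2}$ for $t\ge0$ (Ball, 1997, Lemma 2.2). Given such a cue, each stored item that did not generate it therefore satisfies

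$$
\Pr\big(|\langle x,m_j\rangle|>a/4\ \big|\ x\big)\le2e^{-a/64}.
$$

A union bound over $K\le e^{a/128}$ items is $o(1)$. For a familiar cue, $\langle x,m_I\rangle\sim\mathcal N(a,a)$ lies in $(a/2,2a)$ with probability $1-o(1)$. All items have the same norm, so $\mathrm{ID}^*_K=1-o(1)$.

On these events, $|\langle x,m_j\rangle|\le2a$ for all $j$. Put $R=\max_jR_j$. Expanding $\|x-m_j\|^2$ shows that acceptance implies $\|x\|^2<R^2+3a$, and that $\|x\|^2<R^2-5a$ implies acceptance.

For both kinds of cue, $\|x\|^2$ is independent of $R$ and has the law of $(\sqrt a+\mathcal N(0,1))^2+\chi^2_{d-1}$. Its density is bounded by the maximum of the $\chi^2_{d-1}$ density, which is at most $d^{-1/2}$ for large $d$. Hence $\mathrm{ID}_K-\mathrm{FA}_K\le8a/\sqrt d+o(1)$. □

## C RELATED WORK

**Local regions and rejection without distractors.** The problem, and the idea of calibrating regions on the store's own views, come from Anonymous (2027). Sharma & Mourya (2026) bound false acceptance for balanced prototypes under isotropy assumptions on the unknown features. Vaze et al. (2022) observe empirically that closed-set accuracy predicts open-set performance. Fang et al. (2022) prove impossibility results and learnability conditions for general out-of-distribution detection. Liu et al. (2018) obtain guarantees from an additional sample that contains unknown classes. We know of no earlier bound on the set of store sizes at which rejection can fall short of retrieval.

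**Ratio tests and calibration.** Comparing the best candidate with its competitors goes back to Forney (1968) in decoding and is the basis of Lowe's (2004) matching test. Mendes Júnior et al. (2017) use a distance ratio for open-set recognition, and Kaplan et al. (2016) give probabilistic interpretations of Lowe's test. Zolotarev et al. (2026) fit an exponential tail to the competing scores. The rank argument in Theorem 1(i) is the standard conformal one (Vovk et al., 2005), and moving a threshold in response to misses resembles adaptive conformal inference (Gibbs & Candès, 2021). Khazem (2026) gives distribution-free false-accept control for pairwise verification and compares its power with an oracle threshold. Calibration by itself controls one of the two errors. The trailing baseline and Lemma 7 are what bound the other, relative to retrieval with no rejection constraint.

**Identification capacity and lower bounds.** Willems et al. (2003) determine the identification capacity of memoryless biometric systems. Merhav (2013) analyses joint detection and decoding when the alternative to a codeword is known noise. Our alternative is generated by an unknown source with no product structure. The rank representation of accuracy in Lemma 8 is closely related to that of Zheng et al. (2018). The $\chi^2$ calculation in Proposition 5(ii) is a standard method in Gaussian detection (Ingster & Suslina, 2003). Haghifam et al. (2025) prove that membership inference can require many reference samples when the population is unknown. Their tester sees a released statistic and a clean target, whereas ours sees the whole store and a corrupted cue.
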